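# Turing patterns can multiply May's bound on diversity in complex ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

May's criterion limits the number $S$ of species in a stable community to $\sigma^2S\le 1$, where $\sigma^2$ is the variance of the interactions. Baron and Galla showed that dispersal can destabilise the uniform equilibrium of a complex ecosystem. Here we ask which stable equilibria, patterned or not, such an ecosystem has. We study their non-linear model on a fixed network of $n$ patches, with independent Gaussian interactions and a species pool that tends to infinity. We prove that on a chain of identical patches, three groups of species can form a stable Turing pattern with $\sigma^2S$ arbitrarily close to $n$. We also prove a matching upper bound, provided that the interactions have a part, possibly subexponentially small, that is independent between patches. Every stable equilibrium with bounded mean-square abundance then satisfies $\sigma^2SC\le1+o(1)$, where $C\ge 1/n$ is the mean spatial overlap of the survivors. Above an explicit complexity, no such equilibrium exists.

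## Introduction

May [1] argued that $S$ randomly interacting species with unit self-regulation are stable only if
$$\sigma^2SC\le1, \tag{1}$$
where $C$ is the connectance. Space changes this picture in two known ways. Gravel, Massol and Leibold [2] found that dispersal is stabilising when interactions differ between patches. Baron and Galla [3] found that dispersal combined with trophic structure is destabilising, through Turing's mechanism [4]. They concluded that added realism is unlikely to remove May's bound.

Both analyses prescribe a random Jacobian. However, a Turing instability may lead to a new, patterned equilibrium, and it is the stability of that state which limits diversity. Its survivors and their abundances all depend on the interaction matrix. There may also be exponentially many candidate states. Baron and Galla explored this regime by simulation.

For well-mixed Lotka–Volterra communities, the cavity method [5] predicts the equilibrium, and this is rigorous in regimes of global stability [6]. Ros et al. [7] used replicas and the Kac–Rice approach of [8] to predict that, for independent interactions, all equilibria beyond the transition are unstable. Physics calculations show that diversity can be raised by spatiotemporal chaos [9], noise [10] or taxis [11]. The onset of patterns under non-local interactions is computed in [12]. We know of no rigorous description of the stable patterns of a large random ecosystem.

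We use the Levin–Segel-type model of [3, 13] on patches $x=1,\dots,n$. There are $N$ species in finitely many groups $\alpha$, with limiting proportions $\gamma_\alpha>0$. For species $i$ in group $\alpha$ and $j$ in group $\beta$, the abundances $u_i\in[0,\infty)^n$ obey
$$\dot u_i=L_\alpha u_i+u_i\circ(h_i-u_i),\qquad h_i(x)=r_\alpha(x)+\sum_jA_{ij}(x)u_j(x),\qquad A_{ij}(x)=\frac{\mu_{\alpha\beta}}N+G_{ij}(x). \tag{2}$$
Here $\circ$ is the entrywise product. We assume the following throughout.

- Each $L_\alpha$ is the dispersal matrix of a connected network. It is symmetric, with non-negative off-diagonal entries and zero row sums.
- Some group can grow on its own, that is, some $L_\alpha+\operatorname{diag}r_\alpha$ has a positive eigenvalue.
- The $N^2$ vectors $G_{ij}\in\mathbb R^n$ are independent centred Gaussians with covariance $\sigma^2\rho_N$. The correlation matrices $\rho_N$ have non-negative entries and converge to $\rho$.
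- The complexity $c=N\sigma^2>0$ and the parameters $n,L_\alpha,r_\alpha,\mu_{\alpha\beta}$ are fixed as $N\to\infty$.

Identical interactions in all patches correspond to $\rho_N\equiv1$. Our upper bounds need one further condition:

> **(H)** The smallest eigenvalue of $\rho_N$ is at least $e^{-o(N)}$.

This always holds for $n=1$. It also holds if identical interactions are perturbed independently in each patch by a relative amount $e^{-\sqrt N}$.

An equilibrium is *stable* if the Jacobian of (2), including the directions of extinct species, has no eigenvalue with positive real part. It is *strictly stable* if all real parts are negative. It is *$R$-bounded* if $N^{-1}\sum_i|u_i|^2\le R^2$. *Overwhelming probability* means probability at least $1-e^{-aN}$, for some $a>0$ and all large $N$.

## Results

**A finite description of stable equilibria.** Consider one species of group $\alpha$ in a fixed field $h\in\mathbb R^n$. Let $\lambda(h)$ be the top eigenvalue of $L_\alpha+\operatorname{diag}h$. The equation $L_\alpha u+u\circ(h-u)=0$ has a non-zero, non-negative solution exactly when $\lambda(h)>0$. This solution $u=\Phi(h)$ is unique and positive [14]. Its response matrix is
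$$\chi(z)=(z+B)^{-1}U,\qquad U=\operatorname{diag}u,\qquad B=2U-L_\alpha-\operatorname{diag}h .$$
When $\lambda(h)\le0$ we set $\Phi=0$ and $\chi=0$.

A *state* consists of vectors $m_\alpha\in\mathbb R^n$ and a covariance matrix $\Sigma$. We write $\langle\cdot\rangle_\alpha$ for the average over $h=m_\alpha+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, and $\langle\cdot\rangle=\sum_\alpha\gamma_\alpha\langle\cdot\rangle_\alpha$. A state is *self-consistent* if it solves the cavity equations
$$m_\alpha=r_\alpha+\sum_\beta\mu_{\alpha\beta}\gamma_\beta\langle\Phi\rangle_\beta,\qquad \Sigma=c\,\rho\circ\langle\Phi\Phi^{T}\rangle. \tag{3}$$
An equilibrium is *$\varepsilon$-close* to a state if, in each group, the empirical law of the $h_i$ is within $\varepsilon$ of $\mathcal N(m_\alpha,\Sigma)$ in quadratic Wasserstein distance.

As in [3], stability involves a bulk condition and an outlier condition. The bulk condition concerns the map
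$$\mathcal M_z(Y)=c\,\rho\circ\langle\chi(z)Y\chi(z)^*\rangle \tag{4}$$
on $n\times n$ matrices. Let $\Lambda$ be the spectral radius of $\mathcal M_0$. The outlier condition concerns a finite matrix $\mathcal D_z$, defined in Methods.

**Theorem 1.** *Assume (H), and fix $R,\varepsilon>0$. With overwhelming probability, every stable $R$-bounded equilibrium is $\varepsilon$-close to a self-consistent state with $\Lambda\le1$ and $\langle|\Phi|^2\rangle\le R^2$.*

**Theorem 2.** *Suppose that a self-consistent state has $\Lambda<1$ and $\det(I-\mathcal D_z)\ne0$ for all $\operatorname{Re}z\ge0$. With probability tending to one, there is a strictly stable equilibrium that is $o(1)$-close to this state. Condition (H) is not needed.*

**May's bound for patterned equilibria.** Let $S$ be the number of survivors. Give each survivor the unit profile $w_i=u_i^{3/2}/|u_i^{3/2}|$, with the power taken entrywise. Define the *mean overlap*
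$$C=\frac1{S^2}\sum_{i,j\ \mathrm{surviving}}\ \sum_{x,y}\rho_{xy}\,w_i(x)w_j(x)\,w_i(y)w_j(y). \tag{5}$$
For $\rho\equiv1$ this is the mean of $(w_i\cdot w_j)^2$. The terms with $x=y$ show that $C\ge1/n$.

**Theorem 3.** *Assume (H), and fix $R,\varepsilon>0$. The following hold with overwhelming probability.*

*(a) Every stable $R$-bounded equilibrium satisfies $\sigma^2SC\le1+\varepsilon$. In particular, $\sigma^2S\le(1+\varepsilon)n$.*

*(b) In every such equilibrium, some group retains at least a fraction $\frac12-\varepsilon$ of its species.*

*(c) If $c>2n/\min_\alpha\gamma_\alpha$, there is no stable $R$-bounded equilibrium. The initial conditions whose trajectories converge to an $R$-bounded equilibrium then have Lebesgue measure zero.*

Thus (1) holds for patterns, with spatial overlap in the place of connectance. The inequality involves neither the dispersal rates nor the trophic means. For uniform abundances and a common correlation $\rho_0$ between patches, $C=[1+(n-1)\rho_0]/n$, which is the factor found in [2].

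**How far can a Turing pattern raise the bound?** The whole factor $n$ can be gained in a landscape that is itself homogeneous.

**Theorem 4.** *Let $n\ge2$, $\varepsilon>0$ and $\rho\equiv1$. There is an ecosystem (2) with three groups, spatially constant growth rates, and nearest-neighbour diffusion on a chain of $n$ patches, with the following property. With probability tending to one, it has a strictly stable $R$-bounded equilibrium, for some fixed $R$, in which*
$$\sigma^2S\ge n-\varepsilon .$$

This covers $\rho_N\equiv1$ as well as sequences satisfying (H), so the factor $n$ in Theorem 3(a) is optimal. By Theorem 3(a) with $n=1$, the same species pool supports only $\sigma^2S\le1+o(1)$ in a bounded stable equilibrium when well mixed.

In the example, prey and predators form a Turing pattern in which their ratio differs from patch to patch. A large third group of slowly dispersing competitors feels this pattern only through its random interactions. Each patch selects a different set of competitors and fills up to May's bound. The next result shows that the patches must really differ.

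**Proposition 5.** *Let $\rho\equiv1$, and consider a self-consistent state with $\Lambda\le1$. Suppose that a group of permutations of the patches, with $\ell$ orbits, preserves $\Sigma$ and every $L_\alpha$ and $m_\alpha$. Then $\Phi$ is almost surely constant on orbits, and the surviving fraction $\phi=\langle1_{\lambda>0}\rangle$ satisfies $c\phi\le\ell$.*

So statistically identical peaks of a stable pattern contain the same species at the same abundances.

## Discussion

These results qualify the conclusion of Baron and Galla. On any fixed network, an upper limit on complexity remains, whatever the trophic means and dispersal rates. Yet the instability they identified can raise the limit on diversity by an arbitrarily large factor. That space can promote coexistence is an old idea [15]. Theorems 3 and 4 give the largest possible gain at equilibrium and show that a Turing pattern achieves it.

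The results have limits. We assume that $G_{ij}$ and $G_{ji}$ are independent, so the correlated simulations of [3] are not covered. The upper bounds require (H) and bounded abundances. We do not decide marginal cases, prove that the outlier condition is necessary, or claim that the constant in Theorem 3(c) is sharp. The example in Theorem 4 uses a very large pool of competitors, most of which go extinct.

## Methods

**The outlier condition.** Take vectors $b_\alpha\in\mathbb C^n$ and a matrix $\Theta\in\mathbb C^{n\times n}$. Put $g=b_\alpha+\Theta\Sigma^{-1}\xi$, where $\Sigma$ is inverted on its range. Define $\mathcal D_z(b,\Theta)=(b',\Theta')$ by
$$b'_\alpha=\sum_\beta\mu_{\alpha\beta}\gamma_\beta\langle\chi(z)g\rangle_\beta,\qquad \Theta'=c\,\rho\circ\langle\chi(z)g\,\Phi^T\rangle. \tag{6}$$
The variable $b$ carries the trophic outliers of [3]. The variable $\Theta$ accounts for correlations between an equilibrium and its interaction matrix, an effect identified without space in [16].

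**Strategy.** The characteristic polynomial of a stable equilibrium has no zeros in the right half-plane. Analytic continuation then shows that its normalised determinant is $e^{o(N)}$. Through the Kac–Rice formula this forces (3). When $\Lambda>1$, the Gaussian integral for an inverse determinant used in [3, 17] shows that the determinant is exponentially large, which is a contradiction. For existence we plant an approximate equilibrium, and combine a second-moment bound with concentration, following an idea of Frieze [18].

**Results used from the literature.** Besides textbook tools, we use the following.

- *Kac–Rice* [19, Chapter 6]. A smooth Gaussian map $T$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with non-degenerate one-point laws, almost surely has no degenerate zeros. The expected sum of a non-negative weight $f$ over its zeros is $\int p_{T(h)}(0)\,\mathbb E[f\,|\det DT(h)|\mid T(h)=0]\,dh$.
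- *Least singular value* [20]. If $Z$ is $N\times N$ with independent $\mathcal N(0,s^2)$ entries, then $\mathbb P(\|(M+Z)^{-1}\|\ge t)\le3\sqrt N/(st)$ for every real $M$.
- *Strong freeness* [21]. Take a fixed polynomial in independent GOE matrices and deterministic matrices of bounded norm. Almost surely, its norm exceeds by at most $o(1)$ the norm obtained when the GOE matrices are replaced by free semicircular elements, free from the deterministic matrices.
- *Gaussian Faber–Krahn* [22]. For $p<\frac12$ there is $\kappa>0$ such that $\mathbb E|\nabla f|^2\ge(1+\kappa)\mathbb Ef^2$ for every Lipschitz function $f$ of a standard Gaussian vector with $\mathbb P(f\ne0)\le p$.

---

# Supplementary Information

## Overview

Part I proves Theorem 1, Part II proves Theorem 2, and Part III proves the remaining results.

The letter $K$ denotes constants independent of $N$, and $\varphi_\Sigma$ is the centred Gaussian density. The matrices $A$ and $G$ act on $(\mathbb C^n)^N$, and $A-G$ has bounded rank and norm. *Block-diagonal* means one $n\times n$ block per species. The projection onto a set $\Omega$ of species is $1_\Omega$.

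For $h=(h_i)$, let $X(z)$ be block-diagonal with blocks $\chi(z)$ evaluated at the $h_i$. Put
$$T(h)=h-r-A\Phi(h),\qquad F(z)=\det(I-AX(z)).$$
Let $m_\alpha(h)$ and $\Sigma(h)$ be the right-hand sides of (3), computed with empirical averages and $\rho_N$. For fixed $h$, the vectors $T(h)_i$ are independent Gaussians with mean $h_i-m_\alpha(h)$ and covariance $\Sigma(h)$.

The Jacobian at an equilibrium is block-triangular. Each extinct species contributes the block $L_\alpha+\operatorname{diag}h_i$, so stability forces $u=\Phi(h)$. The survivors then contribute a block $J$ with
$$\det(z-J)=F(z)\prod_{i\ \mathrm{surviving}}\det(z+B_i). \tag{S1}$$
Each $B_i$ is positive definite (Section S1). Stable equilibria therefore correspond to zeros of $T$ for which $F$ has no zeros in $\operatorname{Re}z>0$.

## Part I. Necessary conditions for stability

### S1. A single species

**Lemma S1.** *Let $\operatorname{Re}z\ge0$ and $W(h)=K(1+|h|)^K(1+1/\lambda)1_{\lambda>0}$, with $K$ large enough.*

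*(a) We have $\chi(0)u=u$, $|\chi_{xy}(z)|\le\chi_{xy}(0)\le1$ and $\|\chi(z)\|\le|u|/|z|$. The map $\Phi$ is Lipschitz, with derivative $\chi(0)$ where $\lambda\neq0$. On $\{\lambda\ne0\}$, $\chi(z)$ is continuous in $h$, uniformly in $z$.*

*(b) If $\lambda>0$, then $\max u\le K(1+|h|)^n\min u$ and $\|B^{-1}\|\le W$. For $0<\tau\le1$, $\det(\tau+B)/\det B\le1+\tau W$.*

*(c) Let $h\sim\mathcal N(m,\Sigma)$, where $\Sigma\ne0$ has non-negative entries. Then $\lambda(h)\neq0$ almost surely. For some $\kappa>0$ and all $0<a<1$, $\mathbb E[W^ae^{\kappa|h|^2}]\le K/(1-a)$. The constants are uniform when $|m|$, $\|\Sigma\|$ and $1/\|\Sigma\|$ are bounded.*

*Proof.* The matrix $B-U$ has non-positive off-diagonal entries and annihilates $u>0$. Hence $B-U\succeq0$ and $Bu=Uu$. This gives $\chi(0)u=u$ and the norm bound. The formula $\chi(z)=\int_0^\infty e^{-zt}e^{-tB}U\,dt$, in which $e^{-tB}$ has non-negative entries, gives $|\chi_{xy}(z)|\le\chi_{xy}(0)$.

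At $z=0$ we have $\chi_{xy}\le u_x/u_y$. By symmetry of $B$, also $\chi_{xy}=\chi_{yx}u_y/u_x\le(u_y/u_x)^2$. One of these two bounds is at most $1$.

The maximum principle gives $\max u\le|h|$. The equation at patch $y$ then gives $L_{yx}u_x\le K(1+|h|)u_y$ for $x\neq y$, and connectedness gives the first bound in (b). Since $\lambda(h-u)=0$, we have $\min u\le\lambda\le\max u$. So $\Phi$ is continuous at the boundary of the convex set $\{\lambda\le0\}$. Implicit differentiation and the resolvent identity complete (a).

The lowest eigenvalue of $B$ is at least $\min u\ge\lambda/K(1+|h|)^n$. The identity
$$(u\circ f)^T(B-U)(u\circ f)=\sum_{x<y}L_{xy}u_xu_y(f_x-f_y)^2$$
shows that the others are at least $(\min u/\max u)^2/K$. This proves (b).

For (c), write $h=h'+ge$. Here $e\ge0$ is a top eigenvector of $\Sigma$ with $|e|^2=\|\Sigma\|$, and $g$ is a standard Gaussian independent of $h'$. The unit top eigenvector $\psi$ of $L+\operatorname{diag}h$ obeys the same ratio bound as $u$. Hence
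$$\partial_g\lambda=\sum_xe_x\psi_x^2\ge(1+|h|)^{-2n}/K .$$
Changing variables from $g$ to $\lambda$, and using $\int_0^1\lambda^{-a}d\lambda=1/(1-a)$, gives (c). ∎

### S2. Two Gaussian estimates

A *word* is a product $\mathcal W=GX_1G\cdots X_{k-1}G$, with $k\geq1$ fixed and deterministic block-diagonal $X_j$ of bounded norm.

**Lemma S2.** *Fix $k$ and $\kappa>0$.*

*(a) There is $\delta>0$ such that, for any word and any deterministic unit vectors $v,v'$, the following holds with overwhelming probability, uniformly in these choices. We have $\|G\|\le3\sqrt c$, and $|v^*\mathcal Wv'|$, $|1_\Omega\mathcal Wv'|$ and $\|1_\Omega\mathcal W1_\Omega\|$ are at most $\kappa$ for all $|\Omega|\le\delta N$.*

*(b) Outside an event of probability $e^{-aN^2}$, the bound $\|G\|\le3\sqrt c$ implies $|\operatorname{tr}(GX)^k|\le\kappa N$ simultaneously for all block-diagonal $X$ with $\|X\|\le n$.*

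*Proof.* The norm bound is standard. Conjugating by a sign for each species shows that $\mathbb E\mathcal W$ is block-diagonal. A closed walk contributes to a diagonal block only if it uses every directed edge at least twice. It then visits at most $k/2$ species. Thus $\|\mathbb E\mathcal W\|=O(1/N)$ and $\mathbb E\operatorname{tr}(GX)^k=O(1)$.

On the convex set $\{\|G\|\le3\sqrt c\}$, the functions $v^*\mathcal Wv'$ and $\operatorname{tr}(GX)^k$ are Lipschitz in the underlying standard Gaussians, with constants $O(N^{-1/2})$ and $O(1)$. Passing to Lipschitz extensions changes their means by $o(1)$. Gaussian concentration gives failure probabilities $e^{-aN}$ and $e^{-aN^2}$. Now take union bounds over nets of sparse vectors, of size $e^{K\delta\log(1/\delta)N}$, and over a net of matrices $X$, of size $e^{KN}$. ∎

The next lemma is the familiar fact that a parametric family is dominated by few of its members [23].

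**Lemma S3.** *In a fixed dimension, consider the pairs $(m,\Sigma)$ with $|m|\le K$ and $\eta I\preceq\Sigma\preceq KI$, where $\eta=e^{-o(N)}\le1$. There is a net of $e^{o(N)}$ pairs such that each $(m,\Sigma)$ has a net point $(m',\Sigma')$ with*
$$|m-m'|\le \frac1N,\qquad\Sigma\preceq\Sigma'\preceq\Big(1+\frac3N\Big)\Sigma,\qquad \varphi_\Sigma(\cdot-m)\le e^{K/N}\varphi_{\Sigma'}(\cdot-m').$$
*If $\Sigma$ has non-negative entries, so does $\Sigma'$.*

*Proof.* Round $m$ and $(1+2/N)\Sigma$ to a grid of mesh $\eta/(KN)$. Then $\Sigma'-\Sigma\succeq\Sigma/N$. The supremum of the ratio of the densities is
$$(\det\Sigma'/\det\Sigma)^{1/2}\exp\big[\tfrac12(m-m')^T(\Sigma'-\Sigma)^{-1}(m-m')\big]\le e^{K/N}.\qquad∎$$

### S3. The determinant of a stable equilibrium

By Lemma S2, there are $\delta>0$ and $\kappa_N\to0$ such that the following event $\mathcal E$ has overwhelming probability:

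- $\|G\|\le3\sqrt c$;
- $n^2\|A\|\,\|1_\Omega A1_\Omega\|\le1/8$ for all $|\Omega|\le\delta N$;
- $|\operatorname{tr}(GX)^k|\le\kappa_NN$ for all $k\le1/\kappa_N$ and all block-diagonal $X$ with $\|X\|\le n$.

Call $(h,G)$ *admissible* if $G\in\mathcal E$ and $h$ is the field of a stable $R$-bounded equilibrium.

**Lemma S4.** *Uniformly over admissible pairs and over $z$ in compact subsets of $(0,\infty)$, $\log|F(z)|=o(N)$.*

*Proof.* The set $\Omega=\{i:|u_i|>R/\sqrt\delta\}$ has at most $\delta N$ elements. By Lemma S1(a),
$$\|(AX)^2\|\le\|A\|\big(n^2\|1_\Omega A1_\Omega\|+K/z\big)\le\tfrac14$$
for real $z\ge z_0$, where $z_0$ is a constant. For such $z$ we have $N^{-1}\log F=-\sum_k\operatorname{tr}(AX)^k/(kN)$. The terms are bounded geometrically. Each tends to zero, because $A-G$ has bounded rank and norm.

Stability makes $F^{1/N}$ holomorphic on $\operatorname{Re}z>0$. It is uniformly bounded there, and it tends to $1$ on $[z_0,\infty)$. By Vitali's theorem it tends to $1$ locally uniformly, along any sequence of admissible pairs. ∎

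Every eigenvalue $\omega$ of $J$ satisfies $|\omega|\le|\tau-\omega|$ for $\tau>0$. By (S1) and Lemma S1(b), for $\tau\le1$,
$$|F(0)|\le|F(\tau)|\prod_i\big(1+\tau W(h_i)\big).$$
Let $\tau_N\to0$ so slowly that Lemma S4 still holds at $z=\tau_N$. Put $a_N=1-\tau_N^{1/4}$. Interpolating with the trivial bound $|F(0)|\le e^{KN}$ gives
$$|F(0)|\le e^{o(N)}\prod_i\omega_N(h_i),\qquad\omega_N=1+(\tau_NW)^{a_N}. \tag{S2}$$
By Lemma S1(c), $\mathbb E[(\omega_N-1)e^{\kappa|h|^2}]\to0$ uniformly over the Gaussian laws considered there.

### S4. Instability when $\Lambda>1$

In this section and the next we assume (H).

**Lemma S5.** *Let $Q$ be real and deterministic, with $\|Q\|\le e^{o(N)}$. For each $\kappa>0$, $\|(I-GQ)^{-1}\|\le e^{\kappa N}$ with overwhelming probability.*

*Proof.* By (H), $G$ has an independent summand whose entries are independent across patches, with variance $e^{-o(N)}$. Condition on the rest of $G$, and switch on the patches one at a time.

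Let $G_x$ be the part of $G$ acting in patch $x$, and put $\mathcal R_x=(I-\sum_{y\le x}G_yQ)^{-1}$. Then $\mathcal R_x=\mathcal R_{x-1}(I-G_xQ\mathcal R_{x-1})^{-1}$. The matrix inverted here is block-triangular with respect to patches. Its only non-trivial diagonal block is $I-G(x)D$, where $D$ is determined by the earlier steps. We have
$$(I-G(x)D)^{-1}=I+G(x)\big(D^{-1}-G(x)\big)^{-1}.$$
By [20], this has norm at most $e^{\kappa'N}$ with overwhelming probability, for any $\kappa'>0$. The bound is uniform in $D$, so it extends to singular $D$. Hence $\|\mathcal R_x\|\le e^{\kappa'N+o(N)}(1+\|\mathcal R_{x-1}\|)^2$. Iterate $n$ times with $\kappa'$ small. ∎

Let $\pi(h)$ be the probability that $(h,G)$ is admissible, conditional on $T(h)=0$.

**Lemma S6.** *Let $h=h^N$ be deterministic and $o(1)$-close to a self-consistent state with $\Lambda>1$. Then $\pi(h)\le e^{-aN}$ for some $a>0$ and all large $N$.*

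*Proof.* Every self-consistent state has $\Sigma\ne0$, since some group can grow on its own. So Lemma S1(c) applies, and empirical averages of $\chi\otimes\chi$ converge.

*Step 1: choice of $z$.* The function $\det(I-\mathcal M_z)$ is analytic on $(0,\infty)$ and tends to $1$ at infinity. Hence there is a compact interval $\mathcal I\subset(0,\infty)$ on which $\mathcal M_z$ has spectral radius above $1$ but does not have the eigenvalue $1$. For some $\kappa>0$,
$$\|Y-I-\mathcal M_zY\|\ge\kappa\|Y\|\qquad\text{for all }Y\succeq I,\ z\in\mathcal I. \tag{S3}$$
Indeed, an unbounded sequence of violations with $\kappa\to0$ would produce the eigenvalue $1$. A bounded one would produce $Y=I+\mathcal M_zY$ with $Y\succ0$. This forces the positive map $\mathcal M_z$ to have spectral radius below $1$.

*Step 2: no conditioning.* Let $\tilde G$ be an unconditioned copy of $G$. Fix $z\in\mathcal I$ and put $\tilde F=\det(I-\tilde GX)$. On the event $\|(I-\tilde GX)^{-1}\|\le e^N$, a change of variables gives
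$$|\tilde F|^{-1}\le2\int_{|v|\le e^{2N}}\varphi_I(v-\tilde GXv)\,dv .$$
The integrand has expectation $\prod_i\varphi_{Y(v)}(v_i)$, where
$$Y(v)=I+c\,\rho_N\circ\frac1N\sum_j(Xv)_j(Xv)_j^T .$$
The diagonal entries of $Y(v)$ lie in $[1,e^{5N}]$, and $Y(v)\succeq e^{-o(N)}\operatorname{diag}Y(v)$ by (H). Rescale each coordinate by a power of $2$ and apply Lemma S3. The expected integral is then at most $e^{o(N)}$ times
$$\sup_{Y\succeq I}\ \mathbb P\big(\|Y(v)-Y\|\le3\|Y\|/N\big),\qquad v_i\sim\mathcal N(0,Y)\text{ independent}.$$
Here $\mathbb EY(v)=I+\mathcal M_zY+o(\|Y\|)$. By (S3) and Bernstein's inequality, the supremum is exponentially small. Markov's inequality and Lemma S5 give $|\tilde F|\ge e^{aN}$ with overwhelming probability, for some $a>0$ independent of $z\in\mathcal I$.

*Step 3: conditioning.* Let $P$ project $\mathbb R^N$ onto the span of the $n$ vectors $(u_j(x))_j$, acting in each patch. The value $T(h)$ depends only on $GP$, which is independent of $G(I-P)$. Condition on all of $GP$; we may assume $\|GP\|\le3\sqrt c$. Then $A=A_0+\tilde G(I-P)$, with $A_0$ deterministic and of bounded rank and norm.

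The function $F_0(z)=\det(I-A_0X(z))$ is bounded on $\operatorname{Re}z>0$, and it exceeds $\frac12$ at $z=K\sqrt N$. Seen from that point, $\mathcal I$ has harmonic measure at least $1/(K\sqrt N)$ in the half-plane slit along $\mathcal I$. The two-constants theorem gives a point $z\in\mathcal I$ with $|F_0(z)|\ge e^{-K\sqrt N}$. At this point $\|(I-A_0X)^{-1}\|\le e^{o(N)}$. Moreover,
$$I-AX=(I-\tilde GQ)(I-A_0X),\qquad Q=(I-P)X(I-A_0X)^{-1}.$$
By Lemma S5, $\|(I-AX)^{-1}\|\le e^{\kappa' N}$ with overwhelming probability, for any $\kappa'>0$. Since $A-\tilde G$ has bounded rank and norm, $|\tilde F|\le e^{K\kappa'N}|F(z)|$. Taking $\kappa'$ small gives $|F(z)|\ge e^{aN/2}$. By Lemma S4 the pair is not admissible. ∎

### S5. Proof of Theorem 1

An admissible $h$ satisfies $|h|\le K\sqrt N$. It also satisfies $|\Phi(h)|\ge\sqrt N/K$, because $|\Phi(h)-\Phi(r)|\le K|\Phi(h)|$. Lemma S1(b) and (H) then give $\Sigma(h)\succeq e^{-o(N)}I$. We restrict attention to $R$-bounded $h$ obeying these bounds.

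The map $T$ is Lipschitz and has bounded one-point densities. Covering by small cubes shows that it almost surely has no zero in the null set where some $\lambda(h_i)=0$. Elsewhere $T$ is smooth, and its Jacobian determinant is $F(0)$.

Let $\mathcal B$ be the set of $h$ that violate the conclusion of the theorem. By the Kac–Rice formula and (S2), the expected number of admissible $h\in\mathcal B$ is at most
$$e^{o(N)}\int_{\mathcal B}\pi(h)\prod_i\omega_N(h_i)\,\varphi_{\Sigma(h)}\big(h_i-m_\alpha(h)\big)\,dh. \tag{S4}$$

Suppose that the theorem fails. Then (S4) is at least $e^{-o(N)}$ along a subsequence. By Lemma S3, there are states $\theta_N$ with
$$\mathbb E_{\theta_N}\Big[\pi(h)\prod_i\omega_N(h_i);\ h\in\mathcal B,\ (m(h),\Sigma(h))=\theta_N+O(1/N)\Big]\ge e^{-o(N)},$$
where the $h_i$ are independent Gaussians with the parameters $\theta_N$. We may assume that $\theta_N\to\theta$.

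The weight $\prod_i\omega_N(h_i)$ has expectation $e^{o(N)}$. For continuous $f$ with $|f|\le1+|h|^2$, and small fixed $t$, we have $\mathbb E[\omega_Ne^{tf}]=\langle e^{tf}\rangle_\alpha+o(1)$ in group $\alpha$. By Chernoff's bound, any fixed deviation of the empirical mean of $f$ from $\langle f\rangle_\alpha$ contributes an exponentially small amount.

A diagonal argument over countably many $f$ now gives deterministic $h^N\in\mathcal B$ with three properties: they are $o(1)$-close to $\theta$, they satisfy $(m(h^N),\Sigma(h^N))\to\theta$, and $\pi(h^N)\ge e^{-o(N)}$. The first two make $\theta$ self-consistent, with $\langle|\Phi|^2\rangle\le R^2$. Since $h^N\in\mathcal B$, this state has $\Lambda>1$. The third property then contradicts Lemma S6. ∎

## Part II. Existence of stable equilibria

Fix a state as in Theorem 2. Matrices $G$ with correlations $\rho_N$ and $\rho$ can be coupled to differ by $o(1)$ in norm. Lemma S7 below tolerates such a change, so we take $\rho_N=\rho$.

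Let $V$ be the range of $\Sigma$. We consider only $h$ for which every $\xi_i=h_i-m_\alpha$ lies in $V$. By (3) and continuity, the range of $\Sigma(h)$ is then contained in $V$, and so are the vectors $(G\Phi(h))_i$. Gaussian densities and inverses of covariances in this part are taken on $V$.

Let $\mathcal H$ be the set of such $h$ that are $\varepsilon_N$-close to the state and satisfy $|h_i|+W(h_i)\le N^3$ for all $i$. By Lemma S1(c), we can let $\varepsilon_N\to0$ so slowly that $\mathcal H$ has probability tending to one when the $h_i$ are sampled independently from the state.

### S6. From approximate to exact equilibria

Given constants $K_1$ and $\delta$, call $(h,G)$ *good* if $h\in\mathcal H$, $\|G\|\le K_1$, $|T(h)|=o(\sqrt N)$ at a fixed slow rate, and
$$\|(I-AX(z))^{-1}\|\le K_1,\qquad\|1_\Omega(I-AX(z))^{-1}A1_\Omega\|\le\frac1{4n} \tag{S5}$$
for all $\operatorname{Re}z\ge0$ and all $|\Omega|\le\delta N$.

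**Lemma S7.** *Let $(h,G)$ be good and $\|G'-G\|=o(1)$. For large $N$, the map $T'$ associated with $G'$ has a zero $h'$ with $|h'-h|=o(\sqrt N)$, whose determinant $F$ does not vanish on $\operatorname{Re}z\ge0$.*

*Proof.* Let $X'$ be block-diagonal with $\|X'\|\le n$. Suppose that its blocks are within $\kappa$ of those of $X(z)$ outside a set $\Omega$ with $|\Omega|\le\delta N$. If $\kappa$ is a small constant, then $\|(I-A'X')^{-1}\|\le K_2$. Indeed, the change on $\Omega$ has norm at most $2n$, and it is controlled by Woodbury's formula and (S5). The other changes are small in norm.

By Lemma S1(a,c), there is $s>0$ such that, for all but $\delta N/2$ species, $\chi(z)$ varies by at most $\kappa$ within distance $s$ of $h_i$. Choose $b>0$ with $2b^2/s^2\le\delta/2$. The bound $K_2$ then applies to $X(z)$ at every point of the ball $|h'-h|\le b\sqrt N$. It also applies to the average of $X(0)$ along any segment in that ball.

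Consequently $|T'(h')-T'(h'')|\ge|h'-h''|/K_2$ on the ball. By invariance of domain, the image contains the open ball of radius $b\sqrt N/K_2$ about $T'(h)$. Since $|T'(h)|=o(\sqrt N)$, this gives the required zero. ∎

This equilibrium is almost surely strictly stable. For a given set of survivors, the non-degenerate equilibria of that subsystem are countable and do not depend on the other rows of $G$. By Lemma S1(c), no extinct species has $\lambda(h_i)=0$.

### S7. A planted equilibrium is good

**Lemma S8.** *There is $k$ such that $\|(\tilde GX(z))^k\|\le\frac12$ with overwhelming probability, uniformly in $h\in\mathcal H$ and $\operatorname{Re}z\ge0$.*

*Proof.* Write $\tilde G(x)=\sqrt c\sum_s(\rho^{1/2})_{xs}Z_s$, with independent real Ginibre matrices $Z_s$. Each $Z_s$ is a multiple of a corner of a GOE matrix of size $2N$. Each patch block of $(\tilde GX)^k$ is a fixed polynomial in the $Z_s$ and bounded diagonal matrices. By [21], at the cost of a factor $n$ and an error $o(1)$, we may replace the $Z_s$ by free circular elements, free from the diagonal matrices.

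In the Fock representation these are $\ell_s+\ell_s'^*$. For every diagonal matrix $D$,
$$\ell_s^*D\ell_t=\ell_s'^*D\ell'_t=\delta_{st}N^{-1}\operatorname{tr}D,\qquad\ell_s'^*D\ell_t=0 .$$
Thus $\tilde GX$ becomes $\ell+\ell'^*$ with $\ell'^*\ell=0$, and its $k$th power is $\sum_j\ell^j(\ell'^*)^{k-j}$, as in the usual proof of Haagerup's inequality. The same relations bound $\|\ell^j\|^2$ and $\|\ell'^j\|^2$ by $K\|\hat{\mathcal M}_z^{\,j-1}\|$ for $j\ge1$, where $\hat{\mathcal M}_z$ is the empirical version of (4).

The matrix of $\hat{\mathcal M}_z$ is dominated entrywise by that of $\hat{\mathcal M}_0$, which converges to $\mathcal M_0$. So for $\Lambda<\Lambda_1<1$, the norm is at most $K(k+1)\Lambda_1^{k/2}+o(1)$. Choose $k$ to make the first term less than $\frac14$. Gaussian concentration, as in Lemma S2, makes the probability overwhelming. ∎

Put $\eta=1/N$ and $u=\Phi(h)$. Let $\zeta$ be an independent standard Gaussian vector in $V^N$.

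**Lemma S9.** *For suitable $K_1$ and $\delta$, conditional on $Gu+\sqrt\eta\,\zeta=\xi$, the pair $(h,G)$ is good with probability tending to one, uniformly in $h\in\mathcal H$.*

*Proof.* Take unconditioned copies $\tilde G,\tilde\zeta$ and put $y=\xi-\tilde Gu-\sqrt\eta\,\tilde\zeta$. Gaussian regression gives $A=\tilde G+\mathcal U\mathcal V$ in law, where
$$\mathcal Vv=\Big(\Big(\frac1N\sum_j\mu_{\alpha\alpha(j)}v_j\Big)_\alpha,\ c\,\rho\circ\frac1N\sum_jv_ju_j^T\Big),\qquad \mathcal U(b,\Theta)_i=b_{\alpha(i)}+\Theta(\Sigma(h)+\eta I)^{-1}y_i .$$
Here $\alpha(i)$ is the group of species $i$. With high probability $\|\mathcal U\|\le K\sqrt N$, and always $\|\mathcal V\|\le K/\sqrt N$. Also $|\xi-Gu|=O(1)$ and $m(h)\to m$, so $|T(h)|=o(\sqrt N)$.

Put $\mathcal R=(I-\tilde GX)^{-1}$ and $E=(I-\mathcal VX\mathcal R\mathcal U)^{-1}$. Woodbury's formula gives
$$(I-AX)^{-1}=\mathcal R+\mathcal R\mathcal UE\,\mathcal VX\mathcal R,\qquad (I-AX)^{-1}A=\mathcal R\tilde G+\mathcal R\mathcal UE\,\mathcal V(I+X\mathcal R\tilde G).$$
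By Lemma S8, the Neumann series for $\mathcal R$ converges geometrically. In $\mathcal VX\mathcal R\mathcal U$, the part involving $\tilde\zeta$ is $o(1)$. Every other term containing $\tilde G$ is a bilinear form in a word, so it is $o(1)$ by Lemma S2. What remains is $\mathcal D_z+o(1)$.

The matrix $\mathcal D_z$ is continuous on the closed half-plane and vanishes at infinity. So $E$ is uniformly bounded, which gives the first bound in (S5) and fixes $K_1$.

For small $\delta$, Lemma S2 makes $\|1_\Omega\mathcal R\tilde G1_\Omega\|$ as small as we wish. The same holds for $\|1_\Omega\mathcal R\mathcal U\|/\sqrt N$, because the $|\xi_i|^2$ are uniformly integrable on $\mathcal H$. This gives the second bound in (S5).

Finally, on $\mathcal H$ the matrix $X(z)$ is Lipschitz in $z$ with a constant polynomial in $N$, and it is negligible for $|z|\ge N^4$. The failure probabilities above are exponentially small. A net of polynomial size therefore covers all $z$ at once. ∎

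### S8. Proof of Theorem 2

Define
$$Z(G)=\int_{\mathcal H}\varphi_{\eta I}\big(\xi-G\Phi(h)\big)\,1\{(h,G)\text{ good}\}\,dh .$$
By Lemma S9, $\mathbb EZ\ge\frac12\int_{\mathcal H}\prod_i\varphi_{\Sigma(h)+\eta I}(\xi_i)\,dh$. Since $\Sigma(h)\to\Sigma$ uniformly on $\mathcal H$, this gives $\mathbb EZ\ge e^{-o(N)}$.

For the second moment, drop the indicators. The expected integrand at $(h,h')$ is a product of centred Gaussian densities evaluated at $(\xi_i,\xi_i')$. Their common covariance depends on $(h,h')$, but it lies between $\eta I$ and $KI$. Lemma S3 bounds the integrand by a sum of $e^{o(N)}$ probability densities. Hence $\mathbb EZ^2\le e^{o(N)}$.

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge e^{-o(N)}$. By Gaussian isoperimetry, with probability tending to one the underlying standard Gaussians lie within distance $o(\sqrt N)$ of the event $\{Z>0\}$. The matrix $G$ is then within $o(1)$ in norm of a matrix belonging to a good pair. Lemma S7 completes the proof. ∎

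## Part III. Bounds on diversity and their attainment

### S9. Proof of Theorem 3

The states in Theorem 1 form a compact set, and in each of them $\lambda\ne0$ almost surely. Survival fractions and the overlap (5) are therefore continuous at these states. It suffices to prove (a) and (b) for a self-consistent state with $\Lambda\le1$. We write $\chi=\chi(0)$.

*(a)* Index the matrix of $\mathcal M=\mathcal M_0$ by pairs of patches, so that $\mathcal M_{pq}=c\rho_p\langle(\chi\otimes\chi)_{pq}\rangle$. We use geometric symmetrisation [24]. Put $\tilde\chi=U^{1/2}B^{-1}U^{1/2}$, with $\tilde\chi=0$ and $w=0$ for extinct species. Then $\tilde\chi_{xy}=\sqrt{\chi_{xy}\chi_{yx}}$. By Cauchy–Schwarz,
$$\mathcal S_{pq}:=c\sqrt{\rho_p\rho_q}\,\langle(\tilde\chi\otimes\tilde\chi)_{pq}\rangle\le\sqrt{\mathcal M_{pq}\mathcal M_{qp}} .$$
A second application, to the sum over closed paths, gives $\operatorname{tr}\mathcal S^k\le\operatorname{tr}\mathcal M^k$. As $\mathcal S$ is symmetric, $\|\mathcal S\|\le\Lambda$.

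The matrix $\tilde\chi$ is positive semidefinite, and $\chi u=u$ gives $\tilde\chi w=w$. Hence $\tilde\chi\succeq ww^T$. It follows that $\mathcal S\succeq c\langle vv^T\rangle$, where $v_{(x,y)}=\sqrt{\rho_{xy}}\,w(x)w(y)$. The vector $v$ vanishes outside an event of probability $\phi$. Therefore
$$1\ge\Lambda\ge c\,|\langle v\rangle|^2/\phi=c\phi C .$$

*(b)* Suppose that every group has survival probability below $\frac12$. For $a\in\mathbb R^n$, apply the Faber–Krahn inequality to $g\mapsto a\cdot\Phi(m_\alpha+\Sigma^{1/2}g)$. This gives $\langle\chi\Sigma\chi^T\rangle\succeq(1+\kappa)\langle\Phi\Phi^T\rangle$. Taking the entrywise product with $c\rho$ gives $\mathcal M\Sigma\succeq(1+\kappa)\Sigma$. Since $\Sigma\ne0$, this contradicts $\Lambda\le1$.

*(c)* By (a) and (b), $\frac c2\min_\alpha\gamma_\alpha\le c\phi\le n$. So under the hypothesis of (c) no such state exists. By Theorem 1, every $R$-bounded equilibrium has an eigenvalue with positive real part.

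By the centre-stable manifold theorem, each has a neighbourhood in which the points that never leave lie in a manifold of positive codimension. Finitely many of these neighbourhoods cover the compact set of $R$-bounded equilibria. The initial conditions in question thus lie in a countable union of null sets. ∎

### S10. Proof of Proposition 5

Let $\Pi$ be the projection onto vectors that are constant on orbits. The vectors $\xi_0=\Pi\xi$ and $\xi_1=\xi-\xi_0$ are independent. Let $\Sigma_1$ be the covariance of $\xi_1$, and suppose that $a\ne0$ lies in its range.

By symmetry, $f=a\cdot\Phi$ has mean zero given the group $\alpha$ and $\xi_0$. The Gaussian Poincaré inequality in $\xi_1$ gives
$$a^T\mathcal M(\Sigma_1)a\ge c\langle f^2\rangle=a^T\Sigma_1a>0 .$$
Equality would make $f$ linear in $\xi_1$ for every $\xi_0$. Its slope could not depend on $\xi_0$, because $f$ is Lipschitz. Now take $\xi_0=-t\Sigma\mathbf 1$ with $t$ large. All entries of $\Sigma\mathbf 1$ are positive, so $\Phi$ vanishes near $\xi_1=0$. This would give $f=0$, so the inequality is strict.

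The matrix $\mathcal M(\Sigma_1)$ commutes with $\Pi$ and vanishes on $\ker\Sigma$. Hence $\mathcal M(\Sigma_1)\succeq(1+\kappa)\Sigma_1$ for some $\kappa>0$, which contradicts $\Lambda\le1$. So $\Sigma_1=0$, and $\Pi\Phi=\Phi$ by (3).

Finally, $C$ is the squared Frobenius norm of $\langle ww^T\rangle/\phi$. This matrix has trace $1$ and rank at most $\ell$, so $C\ge1/\ell$. The bound $c\phi C\le1$ from Section S9 completes the proof. ∎

### S11. Proof of Theorem 4

**The Turing pattern.** Let $L$ be the Laplacian of the chain, with eigenvectors $e_j(x)=\cos(j\pi(x-\frac12)/n)$. Scale it so that $Le_1=-e_1$. Consider the Levin–Segel system [13]
$$\dot u=(1-\nu)Lu+u\circ(1+3u-4v),\qquad\dot v=4Lv+4v\circ(u-v). \tag{S6}$$
At $u=v=1$, a mode on which $L=-k$ has negative trace and determinant $4[(k-1)^2-\nu k(1+k)]$. The well-mixed equilibrium is therefore stable, and only the mode $e_1$ loses stability as $\nu$ increases through $0$.

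Divide the two equations by $u$ and $4v$, and expand in the amplitude $t$. For $n\ge3$, put $k=4\cos^2(\pi/2n)\in[3,4)$, so that $Le_2=-ke_2$. Using $e_1^2=\frac12(1+e_2)$, we find to second order
$$u=1+2te_1+\frac{2k\,t^2}{(k-1)^2}e_2,\qquad v=1+te_1+\frac{t^2}2+\frac{(1+k)t^2}{2(k-1)^2}e_2 .$$
Project the next order onto $e_1$ and the left null vector $(1,-2)$. To leading order this gives
$$\tfrac32\dot t=2\nu t-\beta t^3,\qquad\beta=\frac{11}2-\frac{(1+k)(3k-1)}{2(k-1)^2}\ge\frac32 .$$
For $n=2$ we have $e_2=0$, and the same calculation gives $\beta=4$.

The pitchfork is thus supercritical. For a small fixed $\nu>0$, (S6) has a strictly stable positive equilibrium whose ratios $u(x)/v(x)=1+te_1(x)+O(t^2)$ are all distinct. The covariance matrix $\Sigma_0=uu^T+vv^T$ then has all off-diagonal correlations below $1$.

**Competitors without dispersal.** Fix $0<p<1$ and a large $\Delta$. Let $Z$ be a standard Gaussian, and put
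$$c=\frac p{\mathbb P(Z>\Delta)},\qquad\hat\mu=\frac\Delta{\mathbb E(Z-\Delta)_+}.$$
For $\xi\sim\mathcal N(0,\hat\Sigma)$ and $y=(\hat m+\xi)_+$, consider the equations
$$\hat m=-\hat\mu\,\mathbb Ey,\qquad\hat\Sigma=\Sigma_0+c\,\mathbb Eyy^T. \tag{S7}$$
Let $E$ have the law of $\Delta(Z-\Delta)$ given $Z>\Delta$. As $\Delta\to\infty$, it converges to a standard exponential variable, with all moments.

The first equation and the diagonal of the second are solved by
$$\hat\Sigma_{xx}=s_x^2=\frac{(\Sigma_0)_{xx}}{1-p\,\mathbb EE^2/\Delta^2},\qquad\hat m_x=-\Delta s_x .$$
Brouwer's theorem, on the positive semidefinite matrices with this diagonal, supplies the remaining entries.

We have $c\,\mathbb P(y_x>0)=p$ and $\hat\Sigma=\Sigma_0+O(\Delta^{-2})$. So the off-diagonal correlations of $\hat\Sigma$ stay below some $\varrho<1$. For $x\ne x'$,
$$c\,\mathbb P(y_x>0,\ y_{x'}>0)\le c\,\mathbb P\big(Z>\Delta\sqrt{2/(1+\varrho)}\big)\to0 .$$
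Consequently
$$c\,\mathbb P(y\ne0)\to np\qquad(\Delta\to\infty). \tag{S8}$$
By Cauchy–Schwarz, $\Delta^2c\,\mathbb Eyy^T$ also converges to a positive diagonal matrix. Hence $\hat\Sigma\succ0$ for large $\Delta$.

**Their stability.** In this reduced problem $\chi(z)$ is diagonal, with entries $\chi_x=1_{y_x>0}\,y_x/(z+y_x)$. The bulk map $\mathcal M_0$ is diagonal, with largest entry $p<1$.

The outlier map $\hat{\mathcal D}_z$ acts separately, for each $x$, on $b=b(x)$ and the row $\vartheta$ of $\Theta$ indexed by $x$. Since $\mathbb E[\vartheta\cdot\hat\Sigma^{-1}\xi\mid\xi_x]=\vartheta_x\xi_x/s_x^2$, the outputs $(b',\vartheta'_x)$ depend only on $(b,\vartheta_x)$. When these two inputs vanish, Gaussian integration by parts gives
$$\vartheta'_{x'}=c\,\mathbb E[\chi_x1_{y_{x'}>0}]\,\vartheta_{x'},$$
and this coefficient has modulus at most $p$. It remains to examine the $2\times2$ block.

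Put $\tau=\Delta\vartheta_x/s_x$ and $a_j=\mathbb E[\chi_xE^j\mid y_x>0]$, where $E=\Delta y_x/s_x$. Put $q=\Delta^2/\mathbb EE$. The block is
$$b'=-q\big[a_0b+(a_0+a_1/\Delta^2)\tau\big],\qquad\tau'=p\big[a_1b+(a_1+a_2/\Delta^2)\tau\big].$$
The determinant of the identity minus this block is
$$1+qa_0-pa_1-\frac{pa_2}{\Delta^2}-\frac p{\mathbb EE}(a_0a_2-a_1^2).$$
All terms except $qa_0$ are uniformly bounded, so the determinant can vanish only if $|a_0|\le K/\Delta^2$. But $\operatorname{Re}\chi_x\ge|\chi_x|^2$. Hence $\operatorname{Re}a_0\ge0$ and $|a_1|+|a_2|\le K|a_0|^{1/2}$. The real part of the determinant is then at least $1-K/\Delta$.

So for large $\Delta$, the matrix $I-\hat{\mathcal D}_z$ is invertible on $\operatorname{Re}z\ge0$. By (S8), we can now fix $p$ and $\Delta$ so that also $c\,\mathbb P(y\neq0)>n-\varepsilon/2$.

**The full ecosystem.** Let $\delta>0$ be small. Groups 1 and 2 are the prey and the predators. They have $\gamma_1=\gamma_2=\delta^2/c$ and the parameters of (S6):
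$$r_1=1,\quad r_2=0,\quad L_1=(1-\nu)L,\quad L_2=4L,\quad(\mu_{\alpha\beta}\gamma_\beta)_{\alpha,\beta\le2}=\begin{pmatrix}4&-4\\4&-3\end{pmatrix}.$$
Group 3 contains the remaining species, with $r_3=0$, $L_3=\delta^2L$ and $\mu_{33}\gamma_3=-\hat\mu$. All other means vanish.

Write $m_3=\delta\hat m$ and $\Sigma=\delta^2\hat\Sigma$. Then $\Phi_3(\delta h)=\delta\hat\Phi(h)$ and $\chi_3(z)=\hat\chi(z/\delta)$, where the hats refer to the dispersal matrix $\delta L$. As $\delta\to0$ we have $\hat\Phi(h)\to h_+$. Indeed, every limit point $y$ satisfies $y\circ(h-y)=0$, and $y\ge h$ because $B-U\succeq0$. If $h$ has no zero entry, then $\hat\chi(z)$ converges to the diagonal response above, uniformly on $\operatorname{Re}z\ge0$.

In the unknowns $(m_1,m_2,\hat m,\hat\Sigma)$, equations (3) converge as $\delta\to0$ to the equilibrium equations of (S6) together with (S7). The convergence is $C^1$ near our solution. For group 3 this follows by differentiating the non-degenerate Gaussian density. For groups 1 and 2 it holds because $\Phi$ is Lipschitz, and smooth near $m_1$ and $m_2$.

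The derivative of the limiting system is block-triangular. Its first block is invertible because the pattern is strictly stable. Its second block is the quotient of $I-\hat{\mathcal D}_0$ under $(b,\Theta)\mapsto(b,\Theta+\Theta^T)$, since adding $b+\Theta\hat\Sigma^{-1}\xi$ to the field changes its mean and covariance in this way to first order. This block is therefore invertible too. The implicit function theorem gives self-consistent states for small $\delta$, converging to our solution.

Groups 1 and 2 contribute $O(\delta^2)$ to $\mathcal M_0$, so $\Lambda\to p<1$. Now measure $b$ in units of $\delta$ and $\Theta$ in units of $\delta^2$. Then (6) gives, uniformly on $\operatorname{Re}z\ge0$,
$$\mathcal D_z=\mathcal D_z^{\mathrm{LS}}\oplus\hat{\mathcal D}_{z/\delta}+o(1),\qquad\mathcal D^{\mathrm{LS}}_z=\big(\mu_{\alpha\beta}\gamma_\beta\chi_\beta(z)\big)_{\alpha,\beta\le2},$$
with $\chi_\beta$ evaluated at the pattern. By the identity (S1) for the system (S6), $I-\mathcal D_z^{\mathrm{LS}}$ is invertible on $\operatorname{Re}z\ge0$. Both summands are continuous there and vanish at infinity, so the corresponding inverses are uniformly bounded.

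Theorem 2 therefore applies for a small fixed $\delta$. It gives a strictly stable equilibrium with bounded mean-square abundance and $\sigma^2S\to c\phi$. As $\delta\to0$, $c\phi$ tends to $c\,\mathbb P(y\ne0)>n-\varepsilon/2$. Choosing $\delta$ small enough proves the theorem. ∎
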